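\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{atheorem}{Theorem}
\renewcommand{\theatheorem}{\Alph{atheorem}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\LR}{LR}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{Sphere covers by $k$-wise hemispherical sets\\ and the list replicability of large-margin half-spaces}
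\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blondal, Hatami, Hatami, Lalov, and Tretiak derived lower bounds on list replicability from the following theorem: in an open cover of $\bbS^{d-1}$ by subsets of open hemispheres, some $d$ sets meet. We ask only that any $k$ points of each set lie in an open hemisphere, and show that the same conclusion holds if and only if $k>d/2$. For a prime power $k\le d$, the least possible overlap is exactly $d-\lfloor d/k\rfloor+1$. For every other $k$, it is at most $(1-\frac1{k-1})d+O(\sqrt d)$, and this is tight up to the error term whenever $k-1$ is a prime power.

We apply these results to half-spaces with margin $\gamma$, at every accuracy $\epsilon\in(0,1/2)$. The optimal list size is $d$ when $2\gamma^2<1+1/\lfloor d/2\rfloor$, and it is smaller when the opposite strict inequality holds. We also compute it exactly on one interval of margins for each prime power. In particular, it jumps from $\lceil 2d/3\rceil+1$ to $\lceil d/2\rceil+1$ at $\gamma=\sqrt3/2$.
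\end{abstract}

\section{Introduction}

A learning algorithm is list replicable if, for each data distribution, its output very probably belongs to a short list of accurate hypotheses. Since the notion was introduced in \cite{CMY,DPVV}, the principal lower bounds on the length of this list have been topological. A learner induces an open cover of a space of distributions, and a covering theorem then produces a distribution on which many outputs are likely.

Two such theorems concern the sphere $\bbS^{d-1}\subset\R^d$. Chase, Chornomaz, Moran, and Yehudayoff \cite{CCMY} showed that if no set of the cover contains an antipodal pair, then $\lceil d/2\rceil+1$ sets meet. Blondal, Hatami, Hatami, Lalov, and Tretiak \cite{BHHLT} showed that if every set lies in an open hemisphere, then $d$ sets meet. They deduced that the list replicability number of half-spaces with margin $\gamma<1/\sqrt2$ is $d$, and they showed that it is $\lceil d/2\rceil+1$ for $\gamma$ close to $1$. They asked what happens for the remaining margins, and for larger accuracy parameters.

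The first covering theorem constrains two points of a set at a time, and the second constrains all points at once. We study the condition that every $k$ points of a set lie in an open hemisphere. We prove that the conclusion of \cite{BHHLT} already follows when $k=\lfloor d/2\rfloor+1$, and for no smaller $k$. For smaller $k$ the answer depends on the arithmetic of $k$. If $k$ is a prime power, we find the least overlap exactly, and it is about $(1-1/k)d$. If $k$ is not a prime power, we construct covers whose overlap is at most about $(1-1/(k-1))d$. For example, strengthening the condition from four points to five raises the overlap by about $d/20$, whereas strengthening it from five points to six raises it by only $O(\sqrt d)$.

For the application to learning, we give a boosting argument that makes these lower bounds available at every accuracy below $1/2$. We locate the margin at which the list size drops below $d$, and the margin at which it reaches $\lceil d/2\rceil+1$. Between them, we determine the list size on an interval of margins for each prime power. Section~\ref{sec:open} lists the cases that remain open.

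\paragraph{Paper organization.}
Section~\ref{sec:prelims} fixes the definitions, and Section~\ref{sec:results} states the results. The covering theorem, Theorem~\ref{thm:main}, is proved in Sections~\ref{sec:pp} and~\ref{sec:npp}. Section~\ref{sec:framework} contains the two reductions between learning and topology. They are applied in Sections~\ref{sec:AB} and~\ref{sec:C} to prove Theorems~\ref{thm:A}, \ref{thm:B}, and~\ref{thm:C}.

\subsection{Preliminaries}\label{sec:prelims}

Throughout, $d,k\ge2$ are integers, maps are continuous, and polyhedra are compact. Distances are Euclidean, and $t_+=\max\{t,0\}$.

\paragraph{Large-margin half-spaces.}
Let $\gamma\in(0,1)$. The partial concept class $\cH^d_\gamma$ has domain $\bbS^{d-1}$ and one concept $c_w$ for each $w\in\bbS^{d-1}$. The value $c_w(x)$ is $\sign\inp wx$ if $|\inp wx|\ge\gamma$, and is undefined otherwise. A Borel distribution $\mu$ on $\bbS^{d-1}\times\{\pm1\}$ is \emph{realizable} if each finite sample from it almost surely agrees with some concept. By compactness, this is equivalent to the existence of one $w$ with $b\inp wx\ge\gamma$ for $\mu$-almost every $(x,b)$. The loss of a hypothesis $h\colon\bbS^{d-1}\to\{\pm1\}$ is $\loss_\mu(h)=\Pr_{(x,b)\sim\mu}[h(x)\ne b]$.

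\paragraph{List replicability.}
A possibly randomized learning rule $\cA$ is \emph{$(\epsilon,L)$-list replicable} if for each $\delta>0$ there is a sample size $n$ with the following property. Every realizable $\mu$ admits hypotheses $h_1,\dots,h_L$ of loss at most $\epsilon$ such that
\[
\Pr_{S\sim\mu^n}\bigl[\cA(S)\in\{h_1,\dots,h_L\}\bigr]\ge1-\delta .
\]
The least $L$ for which such a rule exists is denoted $\LR(\cH^d_\gamma,\epsilon)$.

\paragraph{Topological terminology.}
The \emph{overlap degree} of a finite cover is the largest number of its members that share a point.

\begin{definition}
A set $A\subseteq\bbS^{d-1}$ is \emph{$k$-hemispherical} if every subset of $A$ with at most $k$ points lies in an open hemisphere. We write $N(d,k)$ for the least overlap degree of a finite open cover of $\bbS^{d-1}$ by $k$-hemispherical sets.
\end{definition}

Equivalently, $A$ is $k$-hemispherical if the origin is not a convex combination of at most $k$ of its points. Thus $2$-hemispherical means antipodal-free, and $N(d,k)$ is nondecreasing in $k$. Put
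\[
\gamma_k=\sqrt{\frac{k}{2(k-1)}}
\qquad\text{and}\qquad
L_k(d)=\min\bigl\{d,\ d-\lfloor d/k\rfloor+1\bigr\}.
\]
The numbers $\gamma_k$ decrease from $\gamma_2=1$ to the limit $1/\sqrt2$. Unit vectors satisfy $|x-x'|<2\gamma_k$ exactly when $\inp x{x'}>-1/(k-1)$. If at most $k$ unit vectors satisfy this pairwise, then their sum has positive inner product with each of them. Hence
\begin{equation}\label{eq:diam}
\text{every subset of $\bbS^{d-1}$ of diameter less than $2\gamma_k$ is $k$-hemispherical.}
\end{equation}

We use the standard correspondence between covers and maps. Given an open cover of overlap degree $L$, a partition of unity defines a map to its nerve. The nerve has dimension $L-1$, and each fiber lies in a member of the cover. In the other direction we have the following.

\begin{lemma}\label{lem:cover}
Let $f\colon\bbS^{d-1}\to K$ be a map to a polyhedron of dimension at most $\ell$, all of whose fibers have diameter less than $c$. Then $\bbS^{d-1}$ has a finite open cover of overlap degree at most $\ell+1$ by sets of diameter less than $c$.
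\end{lemma}

\begin{proof}
The pairs $(x,x')$ with $f(x)=f(x')$ form a compact set, so they all satisfy $|x-x'|<c'$ for some $c'<c$. On the compact set of pairs with $|x-x'|\ge c'$, the distance from $f(x)$ to $f(x')$ is bounded away from zero. Take the preimages of the open vertex stars of a sufficiently fine triangulation of $K$.
\end{proof}

Applied to the identity map, the lemma gives covers of overlap degree at most $d$ by arbitrarily small sets. In particular, $N(d,k)\le d$.

\section{Main Results}\label{sec:results}

\subsection{Covering the sphere by $k$-hemispherical sets}

In our notation, the two earlier covering theorems read as follows.

\begin{theorem}[\cite{CCMY,BHHLT}]\label{thm:old}
We have $N(d,2)=\lceil d/2\rceil+1$. A finite open cover of $\bbS^{d-1}$ by subsets of open hemispheres has overlap degree at least $d$.
\end{theorem}

Both statements have older forms for maps to polyhedra. The first rests on the antipodal coincidence theorems of Shchepin, Izydorek, and Jaworowski; see \cite{IJ,VS}. The second corresponds to a result of Sitnikov, quoted in \cite[proof of Theorem 7.3]{AKV}. Our main theorem contains both.

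\begin{theorem}\label{thm:main}
Let $d,k\ge2$.
\begin{enumerate}
\item[\rm(i)] $N(d,k)=d$ if and only if $k>d/2$.
\item[\rm(ii)] $N(d,k)\le L_k(d)$, with equality if $k$ is a prime power.
\item[\rm(iii)] If $k$ is not a prime power and $m=\lfloor d/(k-1)\rfloor$, then
\[
N(d,k)\le d-m+2\sqrt{2m}+4 .
\]
If in addition $k-1$ is a prime power, then $N(d,k)\ge d-m$.
\end{enumerate}
\end{theorem}

Thus the formula $N(d,k)=L_k(d)$ holds for all $d$ if and only if $k$ is a prime power. The theorem also determines $\lim_{d\to\infty}N(d,k)/d$ whenever $k$ or $k-1$ is a prime power, which includes every $k\le14$:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccccccccccccc}
k&2&3&4&5&6&7&8&9&10&11&12&13&14\\\hline
\text{limit}&\frac12&\frac23&\frac34&\frac45&\frac45&\frac67&\frac78&\frac89&\frac89&\frac{10}{11}&\frac{10}{11}&\frac{12}{13}&\frac{12}{13}
\end{array}
\]
For arbitrary $k$ we have $L_q(d)\le N(d,k)\le L_k(d)$, where $q$ is the largest prime power not exceeding $k$. By the prime number theorem, $d-N(d,k)\sim d/k$ as $k$ and $d/k$ both tend to infinity.

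\subsection{List replicability of large-margin half-spaces}

The previously known bounds are collected in the next statement.

\begin{theorem}[\cite{BHHLT0,BHHLT}]
For $\gamma\in(0,1)$ and $\epsilon\in(0,1/2)$, we have $\lceil d/2\rceil+1\le\LR(\cH^d_\gamma,\epsilon)\le d$. The upper bound is attained if $\gamma<1/\sqrt d$, and also if $\gamma<1/\sqrt2$ and $\epsilon$ is at most some $\epsilon(\gamma,d)>0$. The lower bound is attained if $\gamma$ exceeds some $\gamma_0(d)<1$.
\end{theorem}

For fixed $\gamma$, the accuracy $\epsilon(\gamma,d)$ in \cite{BHHLT} is exponentially small in $d$, and $\gamma_0(d)$ is not explicit. That paper asks for which parameters the list size equals $d$. We answer this for all but one margin in each dimension.

\begin{atheorem}\label{thm:A}
Let $\epsilon\in(0,1/2)$ and $\gamma\in(0,1)$. Then
\[
\LR(\cH^d_\gamma,\epsilon)=d\quad\text{if }\ 2\gamma^2<1+\frac1{\lfloor d/2\rfloor},
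\qquad\qquad
\LR(\cH^d_\gamma,\epsilon)<d\quad\text{if }\ 2\gamma^2>1+\frac1{\lfloor d/2\rfloor}.
\]
\end{atheorem}

The next theorem describes the list size beyond this threshold.

\begin{atheorem}\label{thm:B}
Let $\epsilon\in(0,1/2)$ and $\gamma_{k+1}<\gamma<\gamma_k$, and let $q$ be the largest prime power not exceeding $k$. Then
\[
L_q(d)\le\LR(\cH^d_\gamma,\epsilon)\le L_k(d).
\]
In particular, $\LR(\cH^d_\gamma,\epsilon)=L_k(d)$ if $k$ is a prime power.
\end{atheorem}

For $d\ge5$, the first four intervals are:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|cccc}
\gamma^2&(\frac34,1)&(\frac23,\frac34)&(\frac58,\frac23)&(\frac35,\frac58)\\\hline
\LR(\cH^d_\gamma,\epsilon)&\lceil\frac d2\rceil+1&\lceil\frac{2d}3\rceil+1&\lceil\frac{3d}4\rceil+1&\lceil\frac{4d}5\rceil+1
\end{array}
\]
So the best value of $\gamma_0(d)$ is $\sqrt3/2$. Moreover, since the list size is nonincreasing in $\gamma$, no integer strictly between $\lceil d/2\rceil+1$ and $\lceil2d/3\rceil+1$ occurs at a margin other than $\sqrt3/2$. For fixed $\epsilon$ and large $d$, this answers negatively the question in \cite{BHHLT} of whether all intermediate list sizes occur.

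At $\gamma=\gamma_k$ with $k\ge3$ a prime power, Theorem~\ref{thm:B} gives a jump of size at least $d/(k(k-1))-1$. For the other values of $k$, its upper bound can be improved by a multiple of $d$.

\begin{atheorem}\label{thm:C}
Suppose that $k$ is not a prime power, and let $\alpha>0$. There are $\gamma<\gamma_k$ and $d_0$ such that, for all $d\ge d_0$ and $\epsilon\in(0,1/2)$,
\[
\LR(\cH^d_\gamma,\epsilon)\le\Bigl(1-\frac1{k-1}+\alpha\Bigr)d .
\]
\end{atheorem}

For instance, the function $\gamma\mapsto\limsup_{d}\LR(\cH^d_\gamma,\epsilon)/d$ is discontinuous at $\gamma_5$ and $\gamma_7$, but continuous at $\gamma_6$.

\subsection{Open Questions}\label{sec:open}

Our bounds on $N(d,k)/d$ do not meet when neither $k$ nor $k-1$ is a prime power. In the first such case, $k=15$, they are $12/13$ and $13/14$.

\begin{question}
Is $N(d,k)=(1-1/q+o(1))d$ for every fixed $k$, where $q$ is the largest prime power not exceeding $k$?
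\end{question}

Two kinds of margins are also left undetermined.

\begin{question}
What is $\LR(\cH^d_\gamma,\epsilon)$ for $\gamma_{k+1}<\gamma<\gamma_k$ when $k$ is not a prime power? What is its value at the margins $\gamma=\gamma_k$ themselves?
\end{question}

\section{Proof of Theorem~\ref{thm:main}(i) and (ii)}\label{sec:pp}

We prove the lower bounds for any manifold that maps to the sphere with degree one, because the application to learning requires this generality.

\begin{proposition}\label{prop:lower}
Let $Z$ be a closed oriented smooth $(d-1)$-manifold, possibly disconnected, and let $\rho\colon Z\to\bbS^{d-1}$ have degree one. Let $f\colon Z\to K$ be a map to a polyhedron of dimension $\ell\le d-2$, and suppose that $\rho(f^{-1}(y))$ is $k$-hemispherical for every $y\in K$. Then
\begin{enumerate}
\item[\rm(a)] $d\ge2k$;
\item[\rm(b)] if $k$ is a prime power, then $k\ell\ge(k-1)d$, and hence $\ell\ge d-\lfloor d/k\rfloor$.
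\end{enumerate}
\end{proposition}

Part (a) begins by passing to connected fibers, as in \cite[proof of Theorem 7.3]{AKV}. We use rational \v Cech cohomology and the Vietoris--Begle theorem \cite[Section 6.9]{Spanier}: a surjection of compact metric spaces whose fibers have trivial reduced cohomology in degrees at most $n$ induces isomorphisms in degrees at most $n$.

\begin{proof}[Proof of Proposition~\ref{prop:lower}(a)]
Let $Z\to R\to K$ be the monotone--light factorization of $f$. Thus $R$ is the compact metrizable space of connected components of fibers of $f$, and the fibers of $R\to K$ are totally disconnected. Such a map cannot lower dimension \cite[Theorem VI 7]{HW}. Therefore $\dim R\le d-2$ and $H^{d-1}(R)=0$.

In the $k$-fold join $Z^{*k}$, let $J$ be the compact set of points $t_1z_1\oplus\dots\oplus t_kz_k$ for which all $z_i$ with $t_i>0$ have the same image in $R$. Each fiber of the resulting surjection $J\to R$ is a join of $k$ nonempty connected compact spaces. By the K\"unneth formula for joins, its reduced cohomology vanishes in degrees at most $2k-2$. If $d\le2k-1$, we conclude that $H^{d-1}(J)\cong H^{d-1}(R)=0$.

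On the other hand, the hypothesis implies that $\sum_it_i\rho(z_i)$ never vanishes on $J$. Normalizing this vector gives a map $J\to\bbS^{d-1}$ whose restriction to the first copy of $Z$ is $\rho$. Since $\rho$ has degree one, $H^{d-1}(J)\ne0$. Hence $d\ge2k$.
\end{proof}

Part (b) uses the action of an elementary abelian group, following \"Ozaydin \cite{Oz} and Volovikov \cite{Vol}. We need the following consequence of the localization theorem in Borel equivariant cohomology.

\begin{theorem}[see {\cite[Section III.3]{tD}}]\label{thm:local}
If $G=(\mathbb Z/p)^a$ acts simplicially on a finite complex $D$ and no point is fixed by all of $G$, then $H^*_G(\mathrm{pt};\F_p)\to H^*_G(D;\F_p)$ is not injective.
\end{theorem}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(b)]
Write $k=p^a$ and index $k$-tuples by $G=(\mathbb Z/p)^a$, so that $G$ acts on them by translating the index. All chains have coefficients in $\F_p$, and we regard $K$ as a subset of a Euclidean space. The set
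\[
\Sigma=\Bigl\{v\in(\R^d)^k:\ \sum_iv_i=0,\ \max_i|v_i|=1\Bigr\}
\]
is a $G$-invariant topological sphere of dimension $n=(k-1)d-1$.

\emph{Step 1: a robust form of the hypothesis.} There is $\eta\in(0,1)$ such that no pair $(v,y)\in\Sigma\times K$ has the following property:
\begin{equation}\label{eq:robust}
\text{for each $i$ with $|v_i|\ge\eta$, some $z_i\in Z$ has }\ \Bigl|\rho(z_i)-\frac{v_i}{|v_i|}\Bigr|\le\eta\ \text{ and }\ |f(z_i)-y|\le\eta .
\end{equation}
Otherwise, let $\eta\to0$ and pass to a convergent subsequence. We obtain $v\in\Sigma$, $y\in K$, and points $z_i\in f^{-1}(y)$ with $v_i=|v_i|\rho(z_i)$ whenever $v_i\ne0$. Since $\sum_iv_i=0$, the set $\rho(f^{-1}(y))$ is not $k$-hemispherical, a contradiction.

\emph{Step 2: a chain map from the ball.} Take a piecewise linear triangulation $T$ of $\bbS^{d-1}$ of mesh at most $\eta/4$, and a triangulation of $K$ of mesh at most $\eta/2$. Triangulate $Z$ finely enough that $\rho$ and $f$ have simplicial approximations $\rho'$ and $f'$, and order its vertices. Give $\bbS^{d-1}$ the cell structure dual to $T$. Its cells have diameter at most $\eta/2$, and its $j$-chains are the $(d-1-j)$-cochains of $T$. Define
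\[
\psi\colon C_*(\bbS^{d-1})\to C_*(K),\qquad
\psi(c)=\pm f'_\#\bigl([Z]\cap(\rho')^{\#}c\bigr).
\]
Since $[Z]$ is a cycle, $\psi$ is a chain map for suitable signs depending only on the degree, with sign $+$ in degree zero. It preserves the augmentation because $\deg\rho'=1$. It is also local, in the following sense:
\begin{equation}\label{eq:carrier}
\begin{gathered}
\text{if a simplex $\tau$ occurs in $\psi(\sigma)$, then some $z\in Z$ satisfies}\\
\dist(\rho(z),\sigma)\le\eta/2\quad\text{and}\quad|f(z)-y|\le\eta\ \text{ for all }y\in\tau .
\end{gathered}
\end{equation}
Indeed, by the formula for the cap product, some top simplex of $Z$ has a front face that $\rho'$ maps onto the simplex of $T$ dual to $\sigma$, and a back face that $f'$ maps onto $\tau$. Take $z$ to be the vertex shared by these two faces.

Give the unit ball $\bbB^d$ a cell structure by adding a single $d$-cell to the sphere, and let $\psi$ send this cell to zero. Since $\ell\le d-2$, the map $\psi$ vanishes in degree $d-1$, so the extension is still a chain map. Its tensor power
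\[
\psi^{\otimes k}\colon C_*\bigl((\bbB^d)^k\bigr)\to C_*(K^k)
\]
is $G$-equivariant, because $\psi$ preserves degrees and $G$ permutes the tensor factors with the same sign rule on both sides.

\emph{Step 3: avoiding the diagonal.} Define an equivariant map $\iota\colon\Sigma\to(\bbB^d)^k$ by $\iota(v)_i=v_i/\max\{|v_i|,\eta\}$, and let $Y$ be the smallest subcomplex containing its image. Let $D\subseteq K^k$ be the union of the cells $\tau_1\times\dots\times\tau_k$ with $\tau_1\cap\dots\cap\tau_k=\emptyset$. Both $Y$ and $D$ are $G$-invariant, and $D$ has no $G$-fixed point.

We claim that $\psi^{\otimes k}$ maps $C_*(Y)$ into $C_*(D)$. A cell $\sigma_1\times\dots\times\sigma_k$ of $Y$ is a face of the smallest cell containing some $\iota(v)$. So whenever $|v_i|\ge\eta$, the cell $\sigma_i$ lies on the sphere, and all its points are within $\eta/2$ of $v_i/|v_i|$. Suppose that $\tau_i$ occurs in $\psi(\sigma_i)$ for each $i$, and that $y\in\bigcap_i\tau_i$. Then \eqref{eq:carrier} shows that $(v,y)$ satisfies \eqref{eq:robust}, which is impossible. This proves the claim.

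\emph{Step 4: the contradiction.} Assume that $k\ell\le n$. Let $EG$ be a contractible free $G$-CW complex. Since $\Sigma$ is $(n-1)$-connected, the $n$-skeleton of $EG$ maps equivariantly to $\Sigma$, and hence to $Y$. Working on one free orbit of cells at a time, we make this map to $Y$ cellular, and then extend it to an equivariant cellular map from $EG$ to the contractible complex $(\bbB^d)^k$.

Composing with $\psi^{\otimes k}$ gives an equivariant, augmentation-preserving chain map $\Psi\colon C_*(EG)\to C_*(K^k)$. In degrees at most $n$ it takes values in $C_*(D)$, by Step 3. In higher degrees it is zero, because $\dim K^k\le n$. So $\Psi$ is a chain map into $C_*(D)$.

Equivariant cohomology is computed by the complex $\operatorname{Hom}_G(C_*(EG)\otimes C_*(\,\cdot\,),\F_p)$. Thus $\mathrm{id}\otimes\Psi$ induces a homomorphism $H_G^*(D)\to H^*_G(EG)$. As $\Psi$ preserves the augmentation, the composite
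\[
H^*_G(\mathrm{pt})\to H^*_G(D)\to H^*_G(EG)
\]
is the canonical isomorphism. This contradicts Theorem~\ref{thm:local}, applied to the barycentric subdivision of $D$. Hence $k\ell\ge n+1=(k-1)d$.
\end{proof}

For the upper bound we take a product of maps that collapse a regular simplex. A single factor is a version of Shchepin's map described in \cite[Remark 6.10]{AKV}.

Fix an integer $a\ge2$, and let $u_1,\dots,u_{a+1}\in\R^a$ be unit vectors with pairwise inner products $-1/a$. Let $m=\lfloor d/a\rfloor$, write $\R^d=(\R^a)^m\oplus\R^{d-am}$, and set
\begin{equation}\label{eq:X}
X=\bigl\{(t_1u_{j_1},\dots,t_mu_{j_m},0):\ t\in\R^m_{\ge0},\ |t|=1,\ j_1,\dots,j_m\in[a+1]\bigr\}\subseteq\bbS^{d-1}.
\end{equation}
Let $\pi\colon X\to\R^m$ record the vector $t$ of block lengths.

\begin{lemma}\label{lem:collapse}
There is a map $f$ from $\bbS^{d-1}$ to a polyhedron of dimension at most $d-m$ such that $f(x)=f(x')$ implies $\inp x{x'}\ge-1/a$. For such a pair, equality can hold only if $x,x'\in X$ and $\pi(x)=\pi(x')$.
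\end{lemma}

\begin{proof}
For $x\in\R^a$, choose $j$ maximizing $\inp x{u_j}$. Let $\lambda(x)$ be $a/(a+1)$ times the gap between the two largest of the numbers $\inp x{u_1},\dots,\inp x{u_{a+1}}$, and put $r(x)=x-\lambda(x)u_j$. The map $r$ is well defined and continuous, since $\lambda(x)=0$ when $j$ is not unique.

The numbers $\inp{r(x)}{u_i}$ sum to zero, and their maximum is attained at $j$ and at some other index. So $\inp{r(x)}{u_j}\ge0$, and the image of $r$ lies in a finite union of hyperplanes.

Let $f$ apply $r$ to each of the $m$ blocks and keep the remaining coordinates. Then $f(\bbS^{d-1})$ lies in a polyhedron of dimension $d-m$. Suppose that $f(x)=f(x')=z$, and let $\lambda,\lambda'\in\R^m_{\ge0}$ list the values of $\lambda(\cdot)$ on the blocks of $x$ and $x'$. Expanding the inner products and dropping nonnegative terms gives
\[
\inp x{x'}\ge|z|^2-\tfrac1a\inp\lambda{\lambda'},\qquad
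1\ge|z|^2+|\lambda|^2,\qquad 1\ge|z|^2+|\lambda'|^2 .
\]
By Cauchy--Schwarz, $\inp x{x'}\ge-1/a$. Equality forces $z=0$ and $\lambda=\lambda'$, in which case $x,x'\in X$ and $\pi(x)=\lambda=\pi(x')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
With $a=k$, the fibers in Lemma~\ref{lem:collapse} have diameter at most $2\gamma_{k+1}<2\gamma_k$. Lemma~\ref{lem:cover} and \eqref{eq:diam} give $N(d,k)\le L_k(d)$. In particular, $N(d,k)<d$ if $k\le d/2$.

Conversely, consider an open cover by $k$-hemispherical sets of overlap degree $L<d$. Apply Proposition~\ref{prop:lower} with $\rho$ the identity and $f$ the map to the nerve. It gives $k\le d/2$, and also $L\ge d-\lfloor d/k\rfloor+1$ if $k$ is a prime power.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(iii)}\label{sec:npp}

In this section $k$ is not a prime power, $m=\lfloor d/(k-1)\rfloor$, and $X$, $\pi$, $f$ are given by \eqref{eq:X} and Lemma~\ref{lem:collapse} with $a=k-1$. Each block of a point of $X$ now lies on one of $k$ rays, and the fibers of $f$ have diameter at most $2\gamma_k$. We make this inequality strict at the cost of $O(\sqrt m)$ further coordinates.

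\begin{proposition}\label{prop:strict}
If $m\ge1$, there is a map from $\bbS^{d-1}$ to a polyhedron of dimension at most $d-m+2\sqrt{2m}+3$, all of whose fibers have diameter less than $2\gamma_k$.
\end{proposition}

The assumption on $k$ enters through the following theorem of Avvakumov, Karasev, and Skopenkov, which extends a result of \"Ozaydin \cite{Oz}.

\begin{theorem}[\cite{AKS}]\label{thm:AKS}
Suppose that $j\ge2$ is not a prime power. Then every finite complex with a free piecewise linear action of the symmetric group $S_j$ admits an equivariant map to $(\R^2)^j\setminus\{(x,\dots,x):x\in\R^2\}$.
\end{theorem}

Equivariant maps of this kind have been used to construct functions that are nonconstant on every orbit of a group action; see for example \cite{Frick}. Here the sets to be separated are not orbits, and their sizes vary. Call a subset of $X$ \emph{balanced} if its convex hull contains the origin.

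\begin{lemma}\label{lem:split}
If $m\ge1$, there is a map $g\colon X\to\R^n$ with $n\le2\sqrt{2m}+3$ such that no fiber of $(\pi,g)$ is balanced.
\end{lemma}

\begin{proof}
Put $s=\lceil\sqrt{2m}\rceil$ and $M=\lceil m/s\rceil$, so that $s+2M\le2\sqrt{2m}+3$. We use $s$ coordinates to reduce the fibers to at most $M$ points. We then use two coordinates in each of $M$ rounds to split the largest remaining balanced fibers.

\emph{Step 1: general position.} Write $x_i$ for the $i$th block of $x$. For nonempty $I\subseteq[m]$ and $b\in[k]^I$, let
\[
p_{I,b}(x)=\prod_{i\in I}\inp{x_i}{u_{b_i}}_+ ,
\qquad\text{and consider}\qquad
g_0(x)=\sum_{I,b}p_{I,b}(x)\,c_{I,b}
\]
with parameters $c_{I,b}\in\R^s$. Suppose that $\pi(x)=t$ and that $I$ is the support of $t$. Then $p_{I,b}(x)$ is nonzero exactly when $b$ lists the rays containing the nonzero blocks of $x$. So distinct points of $\pi^{-1}(t)$ have linearly independent vectors $(p_{I,b}(x))_{I,b}$.

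Consequently, the parameters for which $g_0$ is constant on $M+1$ given distinct points of a fiber of $\pi$ form a linear subspace of codimension $Ms\ge m$. Such $(M+1)$-tuples form a semialgebraic set of dimension at most $m-1$. The union of these subspaces therefore has positive codimension. For parameters outside it, every fiber of $\varphi_M=(\pi,g_0)$ has at most $M$ points.

\emph{Step 2: splitting the fibers.} Points of a fiber can collide as the fiber varies, so we count them at increasing scales. Let $\kappa=1/(M\sqrt m)$ and $\delta_j=10^{-j}\kappa$. We construct maps $\varphi_M,\varphi_{M-1},\dots,\varphi_0$, each obtained from its predecessor by appending two coordinates, with the following property:
\begin{equation}\tag{$P_j$}
\text{no balanced fiber of $\varphi_j$ contains $j+1$ points at pairwise distances at least $\delta_j$.}
\end{equation}
Step 1 gives $(P_M)$, and $(P_0)$ is the conclusion of the lemma.

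Assume $(P_j)$ for some $1\le j\le M$. Write $\delta=\delta_j$ and $F_y=\varphi_j^{-1}(y)$. Let $Q$ be the set of $y$ for which $F_y$ is balanced and contains $j$ points at pairwise distances at least $10\delta$. This set is compact, by Carath\'eodory's theorem and the compactness of $X$.

Fix $y\in Q$ and $j$ such points. By $(P_j)$, the open balls $B_1,\dots,B_j$ of radius $\delta$ around these points cover $F_y$. Hence $|x-x'|<2\delta$ is an equivalence relation on $F_y$ with exactly $j$ classes. These are the compact sets $F_y\cap B_i$, which we call \emph{clusters}.

By compactness, every open set containing $F_y$ contains $F_{y'}$ for all $y'$ near $y$. For $y'\in Q$ near $y$, the $j$ clusters of $F_{y'}$ are therefore the sets $F_{y'}\cap B_i$, and they lie in arbitrarily small neighborhoods of the corresponding clusters of $F_y$. These local identifications make
\[
\widetilde Q=\{(y,C):\ y\in Q,\ C\text{ is a cluster of }F_y\}
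\]
a $j$-sheeted covering space of $Q$. The map $\varphi_j^{-1}(Q)\to\widetilde Q$ that sends a point to its cluster is continuous.

\begin{claim}\label{claim:chi}
There is a map $\chi\colon\widetilde Q\to\R^2$ that is nonconstant on every fiber of $\widetilde Q\to Q$.
\end{claim}

\begin{proof}[Proof of Claim]
Suppose first that $k$ divides $j$. Then $j$ is not a prime power. The orderings of the clusters form a principal $S_j$-bundle over the compact space $Q$. Using a finite trivializing cover and a partition of unity, we map its total space equivariantly to a finite join $S_j*\dots*S_j$. Theorem~\ref{thm:AKS} then gives an equivariant map from the space of orderings to the nonconstant tuples in $(\R^2)^j$. Let $\chi(y,C)$ be the $i$th entry of this map at an ordering in which $C$ has position $i$. By equivariance, the choice of ordering does not matter.

Suppose now that $k$ does not divide $j$. Call a probability vector $\omega$ on the clusters of $F_y$ \emph{good} if
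\[
\Bigl|\sum_C\omega_Cx_C\Bigr|<\kappa\qquad\text{for every choice of points }x_C\in C .
\]
A good vector exists. Indeed, write the origin as a convex combination of points of $F_y$, and let $\omega_C$ be the total weight in $C$. The displayed norm is then at most $2\delta<\kappa$. The good vectors form a convex set, and a vector that is good at $y$ remains good at all nearby $y'\in Q$. A partition of unity on $Q$ thus yields a continuous choice $\omega(y)$ of good vectors.

The uniform vector is never good. All points of $F_y$ have the same value $t$ of $\pi$, and $t_i\ge1/\sqrt m$ for some $i$. The $i$th block of $\frac1j\sum_Cx_C$ equals $\frac{t_i}j\sum_{b=1}^kn_bu_b$ for integers $n_b$ with sum $j$. These integers are not all equal, so at least $k-1$ pairs of them differ, and
\[
\Bigl|\sum_bn_bu_b\Bigr|^2=\frac1{k-1}\sum_{b<b'}(n_b-n_{b'})^2\ge1 .
\]
The block therefore has length at least $1/(j\sqrt m)\ge\kappa$. Hence $\chi(y,C)=(\omega(y)_C,0)$ is nonconstant on every fiber.
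\end{proof}

Pull $\chi$ back to the closed set $\varphi_j^{-1}(Q)$, extend it to $X$ by the Tietze theorem, and append it to $\varphi_j$ to obtain $\varphi_{j-1}$. Suppose that a balanced fiber of $\varphi_{j-1}$ contains $j$ points at pairwise distances at least $\delta_{j-1}=10\delta$. The fiber $F_y$ containing it is also balanced, so $y\in Q$, and each cluster of $F_y$ contains one of these points. Then $\chi$ is constant over $y$, contrary to Claim~\ref{claim:chi}. This proves $(P_{j-1})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:strict}]
Extend the map $g$ of Lemma~\ref{lem:split} to $\bbS^{d-1}$. Then $F=(f,g)$ takes values in a polyhedron of the required dimension. We shrink its fibers by a small diffeomorphism of the sphere.

Put $\tau=1/(k-1)$, and let $\varphi=(\pi,g)$ on $X$. Let $P$ be the compact set of pairs $(x,x')$ with $F(x)=F(x')$, and let $\Gamma\subseteq P$ be the subset on which $\inp x{x'}=-\tau$. By Lemma~\ref{lem:collapse}, $\inp x{x'}\ge-\tau$ on $P$, and every pair in $\Gamma$ lies in a single fiber of $\varphi$.

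No fiber of $\varphi$ is balanced. So for each fiber there is a vector having positive inner product with all its points, and the same vector works for nearby fibers. A partition of unity gives a map $\xi\colon\varphi(X)\to\R^d$ with $\inp{\xi(\varphi(x))}x>0$ for all $x\in X$. Consider the tangent vectors
\[
V(x)=\xi(\varphi(x))-\inp{\xi(\varphi(x))}x\,x\qquad(x\in X).
\]
For $(x,x')\in\Gamma$ we have $\varphi(x)=\varphi(x')$, and hence
\begin{equation}\label{eq:flow}
\inp{V(x)}{x'}+\inp x{V(x')}=(1+\tau)\inp{\xi(\varphi(x))}{x+x'}>0 .
\end{equation}
Extend $V$ to a tangent vector field on the sphere. Since $\Gamma$ is compact, the left side of \eqref{eq:flow} stays positive on $\Gamma$ when we replace $V$ by a sufficiently close smooth tangent field. Let $\Theta_s$ be the flow of this smooth field.

There is an open neighborhood $U$ of $\Gamma$ in $P$ on which $\inp{\Theta_sx}{\Theta_sx'}$ has positive derivative in $s$ for all sufficiently small $s$. On the compact set $P\setminus U$, the number $\inp x{x'}+\tau$ is bounded away from zero. So for small $s>0$ we have $\inp{\Theta_sx}{\Theta_sx'}>-\tau$ on all of $P$. The map $F\circ\Theta_s^{-1}$ is as required.
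\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
For $m=0$ the upper bound follows from $N(d,k)\le d$. For $m\ge1$ it follows from Proposition~\ref{prop:strict}, Lemma~\ref{lem:cover}, and \eqref{eq:diam}. If $k-1$ is a prime power, then part (ii) gives $N(d,k)\ge N(d,k-1)=L_{k-1}(d)\ge d-m$.
\end{proof}

\section{The topological method at every accuracy}\label{sec:framework}

The lower bound for half-spaces in \cite{BHHLT} runs the learner on one distribution for each concept $c_w$. When $\epsilon$ is large, the output may err on the whole region where two concepts disagree. We therefore reweight the distribution until the learner's averaged output is correct on all relevant points. The exponential weights come from boosting \cite{FS}; Zhang \cite{Zhang} uses related Gibbs weights for the list replicability of finite classes. The right weights need not depend continuously on $w$, but we can choose a manifold of them that has degree one over the sphere.

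\begin{lemma}\label{lem:boost}
Let $\epsilon<1/2$ and $\gamma<\gamma'\le1$, and suppose that $\cH^d_\gamma$ has an $(\epsilon,L)$-list replicable learner $\cA$. Then there are a closed oriented smooth $(d-1)$-manifold $Z$, a degree one map $\rho\colon Z\to\bbS^{d-1}$, and a map $f$ from $Z$ to a polyhedron $K$ of dimension at most $L-1$, such that every set $\rho(f^{-1}(y))$ has diameter less than $2\gamma'$.
\end{lemma}

\begin{proof}
Put $\eta=(\gamma'-\gamma)/2$, take a finite $\eta$-net $\cN\subset\bbS^{d-1}$, and let $E=\cN\times\{\pm1\}$. Fix $\epsilon'\in(\epsilon,1/2)$ and put $\beta=1-2\epsilon'>0$.

We first turn the learner into a map, in the manner of \cite{CMY}. Let $n$ be its sample size for $\delta=1/(L+2)$. For a realizable $\mu$ supported on $E$ and for $h\in\{\pm1\}^{\cN}$, let $p_h(\mu)$ be the probability that $\cA(S)$ restricts to $h$, where $S\sim\mu^n$. This is a polynomial in $\mu$. Among the numbers
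\[
\Bigl(p_h(\mu)-\frac1{L+1}\Bigr)_+\bigl(\epsilon'-\loss_\mu(h)\bigr)_+ ,\qquad h\in\{\pm1\}^{\cN},
\]
at most $L$ are positive. At least one is positive, because $(1-\delta)/L>1/(L+1)$. Normalizing them to sum to one gives a point $\phi(\mu)$, depending continuously on $\mu$, in the $(L-1)$-skeleton $K$ of the simplex with vertex set $\{\pm1\}^{\cN}$.

For $y\in K$ and $e=(x,b)\in E$, let $F_e(y)=b\sum_hy_hh(x)\in[-1,1]$. Then
\begin{equation}\label{eq:edge}
\sum_{e\in E}\mu(e)F_e(\phi(\mu))=\sum_h\phi(\mu)_h\bigl(1-2\loss_\mu(h)\bigr)\ge\beta .
\end{equation}

For $w\in\bbS^{d-1}$ and $e=(x,b)$, put $\theta_e(w)=(b\inp wx-\gamma)_+\in[0,1]$. Some $x\in\cN$ has $\inp wx\ge1-\eta>\gamma$, so these numbers are not all zero. For $s\in\R^E$, let $\mu_{w,s}$ be the distribution on $E$ proportional to $\theta_e(w)\exp(s_e)$. It is realized by $c_w$ and depends continuously on $(w,s)$. Define $f(w,s)=\phi(\mu_{w,s})$.

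Choose $R>0$ with $|E|\exp(1-R\beta)<\eta\beta\exp(-1)$. Choose a smooth map $H\colon\bbS^{d-1}\times\R^E\to\R^E$ with
\[
|H_e(w,s)-RF_e(f(w,s))|\le1\qquad\text{for all }e,w,s,
\]
such that $0$ is a regular value of $(w,s)\mapsto s+H(w,s)$. This is possible by smooth approximation, followed by adding a small constant given by Sard's theorem. Set
\[
Z=\{(w,s):s+H(w,s)=0\},\qquad\rho(w,s)=w .
\]
Since $H$ is bounded, $Z$ is a closed oriented $(d-1)$-manifold. For a regular value $w$ of $\rho$, the signed count of $\rho^{-1}(w)$ is, up to a global choice of orientation, the Brouwer degree of $s\mapsto s+H(w,s)$. That map is a bounded perturbation of the identity, so $\deg\rho=1$.

We claim that
\begin{equation}\label{eq:correct}
(w,s)\in Z\ \text{ and }\ \theta_e(w)\ge\eta\quad\Longrightarrow\quad F_e(f(w,s))>0 .
\end{equation}
Abbreviate $F_e=F_e(f(w,s))$. On $Z$ we have $|s_e+RF_e|\le1$, and \eqref{eq:edge} gives
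\[
\sum_{e\in E}\theta_e(w)\exp(s_e)(F_e-\beta)\ge0 .
\]
A positive term has $F_e>\beta$, so it is at most $\exp(1-R\beta)$. A term with $\theta_e(w)\ge\eta$ and $F_e\le0$ is at most $-\eta\beta\exp(-1)$. By the choice of $R$, there is no term of the second kind. This proves \eqref{eq:correct}.

Finally, suppose that $(w,s),(w',s')\in Z$ have the same image $y$ under $f$, and that $|w-w'|\ge2\gamma'$. The unit vector $(w-w')/|w-w'|$ has inner product at least $\gamma'$ with $w$ and at most $-\gamma'$ with $w'$. A point $x\in\cN$ within $\eta$ of it satisfies $\theta_{(x,1)}(w)\ge\eta$ and $\theta_{(x,-1)}(w')\ge\eta$. By \eqref{eq:correct}, both $F_{(x,1)}(y)$ and $F_{(x,-1)}(y)$ are positive. But their sum is zero. So the restriction of $f$ to $Z$ has the required property.
\end{proof}

For the upper bounds we round an estimated normal vector by means of a cover, as in \cite{BHHLT0}. We need this for sets of any diameter below $2\gamma$.

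\begin{lemma}\label{lem:learner}
If $\bbS^{d-1}$ has a finite open cover of overlap degree at most $L$ by sets of diameter less than $2\gamma$, then $\LR(\cH^d_\gamma,\epsilon)\le L$ for every $\epsilon\in(0,1/2)$.
\end{lemma}

\begin{proof}
Choose $0<\gamma''<\gamma$ such that every member $U_i$ of the cover has diameter less than $2\gamma''$. Let $h_i(x)=1$ if $\inp ux>\gamma''$ for some $u\in U_i$, and $h_i(x)=-1$ otherwise. By the diameter bound,
\begin{equation}\label{eq:hyp}
u\in U_i\ \text{ and }\ b\inp ux>\gamma''\quad\Longrightarrow\quad h_i(x)=b .
\end{equation}
Put $\lambda=\epsilon\gamma^2(1-\gamma''/\gamma)$. For a realizable $\mu$, let $v_\mu$ be the unique minimizer of
\[
\Phi_\mu(v)=\mathbb E_{(x,b)\sim\mu}\bigl(1-b\inp vx\bigr)_++\lambda|v|^2
\]
on the ball $|v|\le1/\gamma$. If $c_w$ realizes $\mu$, then $\Phi_\mu(v_\mu)\le\Phi_\mu(w/\gamma)=\lambda/\gamma^2$. By Markov's inequality, $b\inp{v_\mu}x>\gamma''/\gamma$ with probability at least $1-\epsilon$. Hence $|v_\mu|>\gamma''/\gamma$, and $w_\mu=v_\mu/|v_\mu|$ satisfies $b\inp{w_\mu}x>\gamma''$ with probability at least $1-\epsilon$. By \eqref{eq:hyp}, each hypothesis in the list $\{h_i:w_\mu\in U_i\}$ has loss at most $\epsilon$. This list has at most $L$ members.

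Choose $\eta>0$ such that every open $\eta$-ball of the sphere lies in some $U_i$. Given a sample whose empirical distribution $\hat\mu$ is realizable, the learner outputs $h_i$ for the first $i$ such that $U_i$ contains the $\eta$-ball around $w_{\hat\mu}$. On other samples its output is arbitrary. The output belongs to the list whenever $|w_{\hat\mu}-w_\mu|<\eta$. By strong convexity,
\[
\lambda|v_{\hat\mu}-v_\mu|^2\le\Phi_\mu(v_{\hat\mu})-\Phi_\mu(v_\mu)\le2\sup_{|v|\le1/\gamma}|\Phi_{\hat\mu}(v)-\Phi_\mu(v)| .
\]
The integrand in $\Phi_\mu$ is bounded and $1$-Lipschitz in $v$. So Hoeffding's inequality on a finite net of the ball shows that the supremum tends to zero in probability, uniformly in $\mu$, as the sample size grows. Since $|v_\mu|>\gamma''/\gamma$, the same holds for $|w_{\hat\mu}-w_\mu|$.
\end{proof}

\section{Proof of Theorems~\ref{thm:A} and~\ref{thm:B}}\label{sec:AB}

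Write $L=\LR(\cH^d_\gamma,\epsilon)$. Lemmas~\ref{lem:cover} and~\ref{lem:learner}, applied to the identity map, give $L\le d$. The map of Lemma~\ref{lem:collapse} with $a=k$ has fibers of diameter at most $2\gamma_{k+1}$, so the same two lemmas give
\begin{equation}\label{eq:up}
\gamma>\gamma_{k+1}\quad\Longrightarrow\quad L\le L_k(d).
\end{equation}
If $\gamma<\gamma_k$, apply Lemma~\ref{lem:boost} with $\gamma'=\gamma_k$. By \eqref{eq:diam}, the sets $\rho(f^{-1}(y))$ are $k$-hemispherical. So either $L=d$, or Proposition~\ref{prop:lower} applies with $\ell\le L-1$. Thus
\begin{equation}\label{eq:down}
\gamma<\gamma_k\quad\Longrightarrow\quad
\begin{cases}
L=d&\text{if }k>d/2,\\
L\ge L_k(d)&\text{if $k$ is a prime power.}
\end{cases}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Let $j=\lfloor d/2\rfloor$, so that $2\gamma_{j+1}^2=1+1/j$. If $\gamma<\gamma_{j+1}$, then \eqref{eq:down} with $k=j+1$ gives $L=d$. If $\gamma>\gamma_{j+1}$, then $j\ge2$ because $\gamma<1$, and \eqref{eq:up} with $k=j$ gives $L\le d-1$.
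\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
The upper bound is \eqref{eq:up}. Since $\gamma<\gamma_k\le\gamma_q$, the lower bound is \eqref{eq:down} applied to $q$.
\end{proof}

\section{Proof of Theorem~\ref{thm:C}}\label{sec:C}

\begin{proof}
The gain in diameter in Proposition~\ref{prop:strict} depends on the dimension, so we fix one dimension and take products. Put $c=1-\frac1{k-1}+\frac\alpha2$. Choose $m$ so large that $n=(k-1)m$ satisfies
\[
n-m+2\sqrt{2m}+4\le cn .
\]
Let $F\colon\bbS^{n-1}\to K$ be given by Proposition~\ref{prop:strict}, with $K$ in a Euclidean space. By compactness, there is $0<\tau<1/(k-1)$ such that $F(x)=F(x')$ implies $\inp x{x'}\ge-\tau$. On the unit ball of $\R^n$, define
\[
\widehat F(x)=\bigl(|x|,\ |x|F(x/|x|)\bigr),\qquad\widehat F(0)=0 .
\]
This map takes values in the cone over $K$, a polyhedron of dimension at most $cn$. If $\widehat F(x)=\widehat F(x')$, then $\inp x{x'}\ge-\tau|x||x'|$.

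Split $\R^d$ into $\lfloor d/n\rfloor$ blocks of dimension $n$ and fewer than $n$ remaining coordinates. Apply $\widehat F$ to each block and keep the remaining coordinates. This maps $\bbS^{d-1}$ to a polyhedron of dimension at most $cd+n-1$. By Cauchy--Schwarz, two points of a fiber have inner product at least $-\tau$. So every fiber has diameter at most $\sqrt{2+2\tau}<2\gamma_k$.

Fix $\gamma$ with $\sqrt{2+2\tau}<2\gamma<2\gamma_k$; this choice does not depend on $d$. Lemmas~\ref{lem:cover} and~\ref{lem:learner} give $\LR(\cH^d_\gamma,\epsilon)\le cd+n$, which is at most $(1-\frac1{k-1}+\alpha)d$ for $d\ge2n/\alpha$.
\end{proof}

\end{document}
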